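# Federated Learning via Jury Vote: Optimal Byzantine Aggregation of Stochastically Rounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weight-voting schemes for federated learning, each client uploads one stochastically rounded bit per model weight. Rounding makes honest clients disagree even where their real-valued weights coincide, and Byzantine clients can hide in this disagreement. We show that the resulting loss of robustness is avoidable. Consider $M$ clients, any $B<M/2$ omniscient attackers, arbitrarily heterogeneous honest models, and $d\ge M^2$ weights. Our aggregation rule, FedJury, comes within mean squared distance $O(1/(M-2B))$ of the range guaranteed by the trimmed mean of the *unrounded* weights. This rate is minimax optimal, and the rule runs in time $d\cdot\mathrm{poly}(M)$. In contrast, when a third of the clients attack, every tally based on one reputation score per client has an error that does not vanish with $M$. We also prove a polynomial-time jury theorem for heterogeneous voters under any Byzantine minority, and locate its computational threshold under the planted biclique conjecture.

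## I. Introduction

Yue, Jin, Wong, and Dai [1] asked whether federated learning can have cheap communication, Byzantine resilience, and a lightweight deployed model at the same time. In their FedVote scheme, clients upload stochastically rounded binary weights, and the server tallies them. They proved a one-shot error bound and a convergence bound, both without attackers. Against attackers they proposed weighting each client by a reputation score. They tested this on heterogeneous data with 15 attackers among 31 clients, but gave no guarantee.

The difficulty is already visible on one weight. Suppose all honest clients hold the value $0.2$. With real-valued messages, the coordinate-wise median returns $0.2$ against any minority, however much the honest clients differ elsewhere. After rounding, only about $60\%$ of them vote $+1$, and slightly more than a sixth of the clients can reverse the outcome. The server must therefore pool evidence across coordinates. With heterogeneous data, however, a group that deviates on many coordinates may be honest, so the attackers cannot in general be identified.

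We propose federated learning via jury vote (FedJury), which does not try to identify them. It holds a contest between competing explanations of the votes. Each pair of explanations is judged by the clients whom *both* declare honest. The client side of FedVote is unchanged, and the server needs no reference data or client history. Our contributions are the following.

1. We recover the coordinate-wise guarantee of the full-precision trimmed mean from one bit per weight, up to mean squared error $O(1/(M-2B))$ (Theorem 1). Nothing is assumed about the honest models, and the rate is optimal for every $B<M/2$ (Theorem 3). A convergence bound for training under attack follows (Corollary 1).
2. We show that neither coordinate-wise rules nor reputation-weighted tallies can have such a guarantee, however the reputations are computed (Theorem 4).
3. We prove a Byzantine version of the one-shot lemma of [1], using a polynomial-time rule (Theorem 2). Suppose honest votes have advantage at least $\gamma$ and bounded covariance, and the attacker fraction is a constant below $1/2$. Then $O(\gamma^{-4}\log d)$ clients recover all but $O(\gamma^{-2})$ of the $d$ binary weights in expectation. This error count is optimal, and the exponent $4$ is optimal under the planted biclique conjecture (Theorems 3 and 5).

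## II. Related Work

The coordinate-wise median and trimmed mean [2] keep each output within the range of the honest *messages*. After binary rounding, this range is typically all of $[-1,1]$. Majority vote on signs has been analyzed under several attack models [3], [4]. Against omniscient attackers, votes with advantage $\gamma$ tolerate a fraction $\gamma/(1+\gamma)$ [5]. Paz et al. [6] showed that majority vote has the best robustness coefficient among deterministic rules with binary inputs and outputs. That coefficient measures error against the spread of the transmitted bits, so it treats rounding noise as heterogeneity. Abdalla and Chen [7] studied robust estimation of a common mean from quantized samples.

Spectral methods do pool evidence across coordinates [8], [9]. The estimator of Chen, Sridharan, and Steurer [9] has squared error of order $B/(M-2B)$ times the top eigenvalue of the honest covariance. This gives our rate when the honest models are identical. Under heterogeneity the eigenvalue can be of order $d$. The bound then allows constant error per weight, even on weights where all honest clients agree. To our knowledge, Theorem 1 is the first result that removes the effect of rounding under arbitrary heterogeneity.

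Exponentially small error despite Byzantine observers is known for memoryless sources without computational limits [10]. Efficient methods for adversarial crowdsourcing use one competence parameter per worker [11], [12], or some trusted judgments [13], [14]. In Theorem 2, competence may vary with both the client and the coordinate. Liu and Moitra [15] treat a similar combination of corruptions and semirandom noise in community detection.

We borrow several tools. Pairwise contests underlie tournament estimators [16] and maximal lotteries [17]. Sum-of-squares relaxations for robust estimation come from [18], [19], and [9] argues through the overlap of two explanations. Fourth-moment certificates originate in [20], and entrywise covariance bounds are used for sparse estimation in [21]. Our reduction adapts the Gaussianization and rotation steps of [22], [23]. The new ingredient is a game between relaxed explanations whose claims are *intervals*, so that no common honest mean has to exist.

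## III. Preliminaries

We write $[M]=\{1,\dots,M\}$, $t_+=\max(t,0)$, and $|h|=\sum_m h_m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants.

### A. Weight Voting Under Attack

Client $m$ has a vector $\mu_m\in[-1,1]^d$ and prepares the message $\mu_m+\zeta_m$, where $\mathbb E\zeta_m=0$. In FedVote, $\mu_m$ is the normalized weight after local training. Entry $i$ of the message is then $+1$ with probability $(1+\mu_{m,i})/2$ and $-1$ otherwise.

An adversary sees all vectors and messages, selects $B<M/2$ clients, and may replace their messages arbitrarily. The other clients form the honest set $\mathcal H$. The server receives $v_1,\dots,v_M$ and uses an integer *quorum* $n$ with $M/2<n\le M-B$. Put
$$\Delta=M-2B,\qquad r=n-B>\Delta/2 .$$
The choice $n=\lfloor M/2\rfloor+1$ is always valid and requires no knowledge of $B$.

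The *honest interval* $I_i$ runs from the average of the $r$ smallest values among $(\mu_{m,i})_{m\in\mathcal H}$ to the average of the $r$ largest. It contains the average over any $r$ or more honest clients, and it is a single point when they all agree. For $n=M-B$, it is exactly the set of values that attackers could force on the $B$-trimmed mean of the unrounded weights. We measure an output $x$ by
$$\mathcal R(x)=\frac1d\sum_{i=1}^d\operatorname{dist}(x_i,I_i)^2 .$$

### B. Proposals and Pseudo-Lotteries

Fix a finite alphabet $\mathcal A$. A *proposal* is a pair $e=(h,a)\in\{0,1\}^M\times\mathcal A^d$. The vector $h$ marks the clients declared honest, and $a_i$ is a claim about coordinate $i$.

Let $V_j$ be the span of the real functions of $e$ that depend on at most $j$ of its $M+d$ entries. A *pseudo-lottery* is a linear functional $\pi$ on $V_6$ such that
$$\pi[1]=1,\qquad \pi[q^2]\ge0\ \ (q\in V_3),\qquad \pi[q^2(|h|-n)]\ge0\ \ (q\in V_2).\tag{1}$$
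This is the degree-six sum-of-squares relaxation of a distribution on proposals with $|h|\ge n$. Evaluation at any such proposal is a pseudo-lottery. Let $\mathcal P$ be the set of all pseudo-lotteries.

**Lemma 1.** *The set $\mathcal P$ is convex and compact. For $\pi,\pi'\in\mathcal P$:*

*(a) $\pi[\sum_j p_jq_j]^2\le\pi[\sum_jp_j^2]\,\pi[\sum_jq_j^2]$ whenever $p_j,q_j\in V_3$.*

*(b) If $F\ge0$ depends on at most two entries, and $\ell(h)$ is affine and nonnegative on $\{h\in\{0,1\}^M:|h|\ge n\}$, then $\pi[F\ell]\ge0$.*

*(c) $(\pi\otimes\pi')[q^2]\ge0$ for every $q\in V_3\otimes V_3$.*

All proofs are in the Appendix. The constraints (1) are semidefinite and have polynomial size. As is customary, we analyze exact optimizers of convex programs over $\mathcal P$. To run the ellipsoid method, one relaxes the constraints by a small multiple of the identity. Our certificates have polynomially bounded coefficients, so this changes the bounds negligibly.

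## IV. Proposed FedJury Algorithm

For two proposals $e,e'$, the *jury* consists of the clients with $h_m=h'_m=1$. Its size is $N=\sum_mh_mh'_m$. If either proposal names the true honest set, every juror is honest.

### A. Soft Jury Vote

Let $\sigma>0$ be the noise level, which is $1$ for binary rounding. Take a grid on $[-1,1]$ that contains $\pm1$ and has spacing at most $\sigma/\sqrt M$. Let $\mathcal A$ consist of the intervals $[l,u]$, $l\le u$, with endpoints on the grid. The claim $a_i=[l_i,u_i]$ asserts that $I_i\subseteq a_i$.

Two proposals conflict on coordinate $i$ if their intervals are disjoint. Define the signed gap $g_i$ and the disputed endpoint $t_i$ of $e$ by
$$(g_i,t_i)=\begin{cases}(l_i-u_i',\ l_i),&l_i>u_i',\\ (u_i-l_i',\ u_i),&u_i<l_i',\\ (0,0),&\text{otherwise.}\end{cases}$$
The *objection* of $e'$ to $e$ is
$$\Omega(e,e')=\sum_{i=1}^d\Big[Ng_i^3\sum_{m=1}^Mh_mh'_m(t_i-v_{m,i})-\frac14N^2g_i^4\Big].\tag{2}$$
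The first term is positive when the jury's average vote falls beyond the disputed endpoint, on the side of $e'$. The second is an allowance for noise.

The *complaint* of $e$ about an output $x$ is
$$D(x,e)=\kappa\sum_{i=1}^d\operatorname{dist}(x_i,a_i)^2,\qquad \kappa=2|h|-M .$$
The factor $\kappa$ lets the error adapt to the unknown margin $\Delta$. The server picks an output together with a pseudo-lottery that objects to every proposal with a large complaint. With $\lambda=\sigma^2\sqrt{1+M^2/d}$, it computes
$$(\hat x,\hat\pi)\in\operatorname*{argmin}_{x\in[-1,1]^d,\ \pi'\in\mathcal P}\ \max_{\pi\in\mathcal P}\Big\{\lambda\,\pi[D(x,\cdot)]-(\pi\otimes\pi')[\Omega]\Big\}.\tag{3}$$
The objective is linear in $\pi$ and, by Lemma 1(b), convex in $(x,\pi')$.

Two deterministic lemmas explain the rule. The first says that all complaints can be answered at once.

**Lemma 2.** *For any received messages, the value of (3) is at most $\lambda^2d/8$.*

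The second says that no strong objection to the truth exists. Let $e^*=(\mathbf 1_{\mathcal H},(I_i^+)_i)$, where $I_i^+$ is the smallest grid interval containing $I_i$. Call $Q\ge0$ a *noise certificate* if
$$Q\|y\|^4-\sum_{i=1}^d\Big(\sum_{m=1}^My_m\zeta_{m,i}\Big)^4\tag{4}$$
is a sum of squares of quadratic forms in $y\in\mathbb R^M$.

**Lemma 3.** *If $Q$ is a noise certificate, then $\pi'[\Omega(e^*,\cdot)]\le7Q$ for every $\pi'\in\mathcal P$.*

Together, these lemmas force the complaint of $e^*$ to be small. Algorithm 1 describes a full round.

> **Algorithm 1: Round $k$ of FedJury**
>
> 1. The server broadcasts $x^{(k)}$.
> 2. Each client trains locally and uploads its stochastically rounded weights.
> 3. The server splits the coordinates into blocks of size between $M^2$ and $2M^2$. It uses a single block if $d<M^2$.
> 4. It solves (3) on each block, with $d$ replaced by the block size, and concatenates the outputs into $x^{(k+1)}$.

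### B. One-Shot Jury Vote

When the goal is a single binary model, we take $\mathcal A=\{-1,1\}$ and write proposals as $(h,w)$. With $s(w,w')$ denoting Hamming distance, define
$$\Phi(e,e')=s(w,w')\sum_{m=1}^Mh_mh'_m\langle v_m,w-w'\rangle .$$
This payoff is antisymmetric, so the corresponding game on $\mathcal P$ has value zero. The server computes an optimal strategy $\hat\pi$ and rounds it:
$$(\pi\otimes\hat\pi)[\Phi]\le0\ \text{ for all }\pi\in\mathcal P,\qquad \hat w_i=\operatorname{sign}\hat\pi[w_i].\tag{5}$$
Ties are broken arbitrarily. The rule runs in time $\mathrm{poly}(d,M)$, and its only parameter is the quorum.

## V. Analysis of Algorithm

### A. Assumptions

The soft vote needs one assumption, which the protocol itself enforces.

**Assumption 1** (Independent noise). *Given the $\mu_m$, the entries $\zeta_{m,i}$ are independent, and $\mathbb E e^{t\zeta_{m,i}}\le e^{\sigma^2t^2/2}$ for all real $t$.*

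Binary rounding has $\sigma=1$, and the ternary rounding of [1] has $\sigma=1/2$. Gaussian privacy noise is also covered.

**Lemma 4.** *Under Assumption 1, there is a noise certificate with $\mathbb EQ\le C\sigma^4(d+M^2)$.*

For the one-shot vote, we let $\mu_m$ be the expected message over both the data and the rounding. Assumption 1 is replaced by the following two.

**Assumption 2** (Independent clients). *The prepared messages are independent vectors in $\{-1,1\}^d$, and $\frac1M\sum_m\mathbb E\zeta_m\zeta_m^\top\preceq\Lambda I$.*

**Assumption 3** (Competence). *There are a fixed $w^*\in\{-1,1\}^d$ and $\gamma>0$ such that $w_i^*I_i\subseteq[\gamma,1]$ for every $i$.*

If the coordinates are independent, then $\Lambda=1$ is valid. Assumption 3 says that on each coordinate, any $r$ honest clients have mean error probability at most $(1-\gamma)/2$. For $B=0$ and $n=M$, this is the competence condition of [1, Lemma 1] with a uniform margin.

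### B. Aggregation Error and Convergence

**Theorem 1.** *Under Assumption 1, for all $\mu_1,\dots,\mu_M\in[-1,1]^d$, all $B<M/2$, and every attack, the output $\hat x$ of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat x)\le\frac{C\sigma^2}{M-2B}\sqrt{1+\frac{M^2}{d}} .$$
*The server runs in time $d\cdot\mathrm{poly}(M,1/\sigma)$.*

**Remark 1.** For $d\ge M^2$, the bound has the order of the rounding variance of an attack-free tally over $M-2B$ clients. Up to a constant, each attacker cancels one honest vote.

**Remark 2.** Suppose $d\ge M^2$ and the binary model $\operatorname{sign}\hat x$ is deployed. Consider the coordinates on which all honest weights share a sign and have magnitude at least $\gamma$. In expectation, at most $C\sigma^2d/(\gamma^2\Delta)$ of them receive the wrong sign, whatever happens on the other coordinates.

We next apply the theorem to training. Let $f$ be $L$-smooth on $[-1,1]^d$, with minimum $f^*$, and let $\Pi$ be the projection onto the cube. Fix $0<\eta\le1/(2L)$. Stationarity is measured by $G(x)=(x-\Pi(x-\eta\nabla f(x)))/\eta$. Define the box of descent steps
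$$\mathcal B(x)=\{\Pi(x-S\nabla f(x)):S\text{ diagonal},\ \eta I\preceq S\preceq I/(2L)\}.$$

**Corollary 1.** *Let $d\ge M^2$. Suppose that in every round Assumption 1 holds conditionally on the past, and*
$$\mathbb E\,\frac1M\sum_{m\in\mathcal H}\operatorname{dist}\big(\mu_m,\mathcal B(x^{(k)})\big)^2\le\eta^2\rho^2 .$$
*Then, even if the clients and attackers change between rounds,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|G(x^{(k)})\|^2\le\frac{2(f(x^{(0)})-f^*)}{L\eta^2K}+\frac{C}{L\eta\Delta}\Big(\frac{\sigma^2d}{\eta^2}+M\rho^2\Big).$$

**Remark 3.** For one local gradient step of size $\eta$, one can take $\rho^2$ to be the usual gradient dissimilarity. Differences in step length within $\mathcal B(x)$ add nothing to $\rho$. For $\eta$ of order $1/L$, the binary rounding term is $O(L^2d/\Delta)$. The attack-free bound in [1, Theorem 1] has the corresponding term $O(L^2d/M)$ at the same total local step size.

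### C. A Byzantine Jury Theorem

**Theorem 2.** *Under Assumptions 2 and 3, for all $B<M/2$ and every attack, rule (5) satisfies*
$$\mathbb E\,s(\hat w,w^*)\le\frac{4\Lambda M}{\gamma^2r}+2d\exp\Big(-\frac{\gamma^4r^2}{64M}\Big).$$

**Remark 4.** If the attacker fraction is a constant below $1/2$, then $r$ is proportional to $M$. The exponential decay in [1, Lemma 1] therefore survives, with a smaller exponent, on all but $O(\Lambda/\gamma^2)$ weights.

## VI. Lower Bounds

Our first lower bound applies to all rules, including those that know $B$ and have unlimited computing power.

**Theorem 3.** *Fix any aggregation rule and any $B<M/2$.*

*(a) Under binary rounding, for every $d$ there is an instance with identical honest models on which $\mathbb E\mathcal R(\hat x)\ge1/(8\Delta)$.*

*(b) Let $\Lambda$ be a positive integer, $\gamma\in(0,1]$, $b=\lfloor B^2/(2M\gamma)^2\rfloor$, and $d\ge\Lambda b$. There is an instance satisfying Assumptions 2 and 3 on which $\mathbb E\,s(\hat w,w^*)\ge\Lambda b/4$.*

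Hence the minimax value of $\mathbb E\mathcal R$ under binary rounding is $\Theta(1/(M-2B))$ whenever $d\ge M^2$. The next theorem shows that two common designs cannot attain it.

**Theorem 4.** *Consider binary rounding.*

*(a) If each $\hat x_i$ depends only on the votes on coordinate $i$, then some instance has $\mathbb E\mathcal R(\hat x)\ge B^2/(64M^2)$.*

*(b) Suppose $\hat x_i=\psi(\sum_m\omega_mv_{m,i})$, where the probability vector $\omega$ and the nondecreasing function $\psi$ may depend on all received messages. If $B=M/3$ and $d\ge4800\ln(12M)$ is a multiple of six, then some instance has $\mathbb E\mathcal R(\hat x)\ge1/5400$.*

In the setting of (b), FedJury has error $O(1/M)$ once $d\ge M^2$. The class in (b) includes the weighted tally of Byzantine-FedVote [1], Krum, the geometric median, spectral filtering, and client screening followed by a trimmed mean. The hard instances produce identically distributed messages, so building reputations over repetitions of the round does not help.

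Finally, we explain the exponent in Theorem 2. The *planted biclique problem* with parameter $\epsilon$ asks to distinguish two distributions. One is a uniform matrix in $\{-1,1\}^{M\times d}$. In the other, a random $\lceil M^{1/2-\epsilon}\rceil\times\lceil d^{1/2-\epsilon}\rceil$ submatrix is then set to $+1$. For fixed $\epsilon>0$ and polynomially related $M,d$, it is conjectured that no polynomial-time test has vanishing error [23].

**Theorem 5.** *Fix $\epsilon\in(0,1/4)$. Let $d=M^4$, $B=\lfloor M/4\rfloor$, $n=M-B$, and $\gamma=M^{-1/4-\epsilon}$. Consider the instances satisfying Assumption 3 in which all $Md$ prepared votes are independent signs. An exponential-time rule makes $O(\gamma^{-2})=o(d^{1/4})$ errors in expectation. A polynomial-time rule making $o(d^{1/2-\epsilon})$ expected errors on all these instances would refute the planted biclique conjecture.*

For $\gamma=M^{-1/4+\epsilon}$ and the same other parameters, Theorem 2 gives $O(\gamma^{-2})$ errors in polynomial time. Under the conjecture, the computational threshold is therefore $\gamma=M^{-1/4+o(1)}$.

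## VII. Conclusion

One stochastically rounded bit per weight suffices to recover the coordinate-wise protection of the trimmed mean, up to the optimal mean squared error $\Theta(1/(M-2B))$. This holds for any Byzantine minority and any heterogeneity, and a single reputation score per client cannot achieve it.

The results are theoretical. The semidefinite programs have polynomial size but are too large for direct practical use. The optimal error for $d\ll M^2$ also remains open.

## Appendix: Missing Proofs

### A. Proof of Lemma 1

By (1), the form $(p,q)\mapsto\pi[pq]$ is positive semidefinite on $V_3$. This gives (a). It also gives (c), since a tensor product of positive semidefinite forms is positive semidefinite.

For (b), the polytope $\{h\in[0,1]^M:|h|\ge n\}$ has integral vertices. By Farkas' lemma, $\ell$ is a nonnegative combination of $1$, $h_m$, $1-h_m$, and $|h|-n$. The functions $F$, $Fh_m$, and $F(1-h_m)$ have square roots in $V_3$, and $\sqrt F\in V_2$. The claim follows from (1).

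The set $\mathcal P$ is closed and convex. An indicator $\chi$ depending on at most three entries satisfies $0\le\pi[\chi]\le1$. Products of two such indicators span $V_6$, so (a) gives boundedness. ∎

### B. Proof of Lemma 2

By the minimax theorem for continuous convex–concave functions on compact convex sets, it suffices to answer each fixed $\pi$. We take $\pi'=\pi$ and choose $x$ below.

Exchanging $e$ and $e'$ replaces $(g_i,t_i)$ by $(-g_i,t_i-g_i)$. The votes therefore cancel:
$$\Omega(e,e')+\Omega(e',e)=\frac12N^2\sum_ig_i^4 .$$
Consequently,
$$(\pi\otimes\pi)[\Omega]=\frac14\sum_i(\pi\otimes\pi)[N^2g_i^4].\tag{6}$$

Let $Z=\sum_m(1-h_m)(1-h'_m)$. Then $N=Z+(\kappa+\kappa')/2$, so
$$N^2-\kappa\kappa'=Z^2+\tfrac14(\kappa-\kappa')^2+Z\kappa+Z\kappa' .$$
After multiplication by $g_i^4$, the first two terms on the right are squares of elements of $V_2\otimes V_2$, and Lemma 1(c) applies. The third becomes
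$$\sum_{J,J'\in\mathcal A}\sum_m\operatorname{dist}(J,J')^4\,\big[\mathbf 1\{a_i=J\}(1-h_m)\kappa\big]\,\big[\mathbf 1\{a'_i=J'\}(1-h'_m)\big].$$
Each bracket has nonnegative $\pi$-value by Lemma 1(b). The fourth term is symmetric. With $\nu_i(J)=\pi[\kappa\mathbf 1\{a_i=J\}]\ge0$, we obtain
$$(\pi\otimes\pi)[N^2g_i^4]\ge\sum_{J,J'}\nu_i(J)\nu_i(J')\operatorname{dist}(J,J')^4.\tag{7}$$

Choose $x_i\in[-1,1]$ such that
$$\sum_{J=[l,u]}\nu_i(J)(l-x_i)_+^2=\sum_{J=[l,u]}\nu_i(J)(x_i-u)_+^2=:c_i .$$
This is possible by continuity, since the left sum vanishes at $1$ and the right sum at $-1$. Then $\pi[D(x,\cdot)]=2\sum_ic_i$.

For $J=[l,u]$ and $J'=[l',u']$,
$$\operatorname{dist}(J,J')^4\ge16(l-x_i)_+^2(x_i-u')_+^2+16(l'-x_i)_+^2(x_i-u)_+^2 .$$
Indeed, at most one term on the right is nonzero, and $(p+q)^4\ge16p^2q^2$ for $p,q\ge0$. So the right side of (7) is at least $32c_i^2$. By (6), the objective is at most $\sum_i(2\lambda c_i-8c_i^2)\le\lambda^2d/8$. ∎

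### C. Proof of Lemma 3

Fix $e=e^*$, so that $g_i$ and $t_i$ depend only on $a_i'$. Put $y_m=h'_m\mathbf 1\{m\in\mathcal H\}$ and $\xi_i=\sum_my_m\zeta_{m,i}$. Then $N=\sum_my_m=\|y\|^2$, and
$$\Omega(e^*,e')=\sum_iNg_i^3\sum_my_m(t_i-\mu_{m,i})-\sum_iNg_i^3\xi_i-\frac14\sum_iN^2g_i^4.\tag{8}$$

For a fixed value $a_i'=J$, the function $\ell_{i,J}(h')=g_i^3\sum_my_m(t_i-\mu_{m,i})$ is affine. If $|h'|\ge n$, then $N\ge r$, so the jury's average of $\mu_{m,i}$ lies in $I_i^+$. The number $t_i$ is the lower endpoint of $I_i^+$ when $g_i>0$, and the upper endpoint when $g_i<0$. Hence $\ell_{i,J}(h')\le0$. The first sum in (8) equals $\sum_{i,J,m}y_m\mathbf 1\{a_i'=J\}\ell_{i,J}(h')$, which has nonpositive $\pi'$-value by Lemma 1(b).

Let $A=\pi'[\sum_iN^2g_i^4]\ge0$ and $P=\sum_ig_i^2\xi_i^2\in V_3$. Lemma 1(a) gives
$$\Big|\pi'\Big[\sum_i(Ng_i^2)(g_i\xi_i)\Big]\Big|\le\sqrt{A\,\pi'[P]} .$$
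Moreover,
$$\pi'[P]^2\le\pi'[P^2]\le\pi'\Big[\sum_ig_i^4\sum_j\xi_j^4\Big]\le QA .$$
The first inequality is Lemma 1(a). In the second, the difference of the two functions is $\frac12\sum_{i,j}(g_i^2\xi_j^2-g_j^2\xi_i^2)^2$. In the third, it is $\sum_ig_i^4$ times (4). Both differences are sums of squares of elements of $V_3$.

It follows that $\pi'[\Omega(e^*,\cdot)]\le Q^{1/4}A^{3/4}-A/4$. The maximum over $A\ge0$ is $27Q/4$, attained at $A=81Q$. ∎

### D. Proof of Lemma 4

We use two published results.

*Hanson–Wright inequality* [24]. If $z$ has independent entries with $\mathbb Ee^{tz_m}\le e^{t^2/2}$ for all $t$, then for every matrix $W$ and $t>0$,
$$\mathbb P(|z^\top Wz-\mathbb Ez^\top Wz|>t)\le2\exp\big(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|\}\big).$$

*Covariance bound* [25, Theorem 1, square case]. Let $Y_1,\dots,Y_q\in\mathbb R^q$ be independent, and let $\beta\ge1$. Suppose $\mathbb E\exp(|\langle Y_i,u\rangle|/\beta)\le2$ for all $i$ and all unit vectors $u$, and $\mathbb P(\max_i\|Y_i\|>\beta\sqrt q)\le e^{-\sqrt q}$. Then, with probability at least $1-2e^{-c\sqrt q}$,
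$$\Big\|\sum_i(Y_iY_i^\top-\mathbb EY_iY_i^\top)\Big\|\le C\beta^2q .$$

By scaling, assume $\sigma=1$. Certificates add over disjoint sets of columns. After padding with zero columns, it therefore suffices to treat $d=M^2$.

Let $z_i=(\zeta_{m,i})_m$ and $\Sigma_i=\mathbb Ez_iz_i^\top$. This matrix is diagonal, with entries in $[0,1]$. Regard $Y_i=z_iz_i^\top-\Sigma_i$ as a vector in $\mathbb R^{M^2}$. Since $\langle y,z_i\rangle^2=\langle Y_i,yy^\top\rangle+y^\top\Sigma_iy$,
$$\sum_i\langle y,z_i\rangle^4\le2\sum_i\langle Y_i,yy^\top\rangle^2+2\sum_i(y^\top\Sigma_iy)^2\le\Big(2\Big\|\sum_iY_iY_i^\top\Big\|+2d\Big)\|y\|^4 .$$
At each step, the difference is a sum of squares of quadratic forms. So the last coefficient is a certificate $Q$.

The Hanson–Wright inequality gives the first hypothesis of the covariance bound with an absolute $\beta$. It also gives $\mathbb P(\|z_i\|^2>CM)\le e^{-3M}$. Since $\|Y_i\|\le\|z_i\|^2+\sqrt M$, a union bound gives the second hypothesis. The first hypothesis also implies $\|\mathbb EY_iY_i^\top\|\le C$.

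Thus $Q\le CM^2$ outside an event of probability at most $2e^{-cM}$. We always have $Q\le2\sum_i\|Y_i\|^2+2d$, so $(\mathbb EQ^2)^{1/2}\le CM^4$. By Cauchy–Schwarz, the exceptional event contributes at most $CM^4e^{-cM/2}=O(1)$ to $\mathbb EQ$. ∎

### E. Proof of Theorem 1

First consider a single block. In (3), take $\pi$ to be evaluation at $e^*$, for which $\kappa=\Delta$. Lemmas 2 and 3 give
$$\lambda\Delta\sum_i\operatorname{dist}(\hat x_i,I_i^+)^2\le\lambda^2d/8+7Q .$$
The certificate of Lemma 4 does not depend on the attack, and $\mathbb EQ\le C\lambda^2d$. Also,
$$\operatorname{dist}(\hat x_i,I_i)^2\le2\operatorname{dist}(\hat x_i,I_i^+)^2+2\sigma^2/M .$$
Hence $\mathbb E\mathcal R(\hat x)\le C\lambda/\Delta$.

If $d\ge M^2$, every block has $\lambda\le\sqrt2\sigma^2$, and we average over the blocks in proportion to their sizes. Each block requires a convex program of size $\mathrm{poly}(M,1/\sigma)$. ∎

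### F. Proof of Corollary 1

Let $y^{(0)}=x^{(0)}$, and let $y^{(k+1)}$ be the point of $\mathcal B(x^{(k)})=\prod_i\mathcal B_i$ nearest to $x^{(k+1)}$. By convexity, every point of $I_i$ has squared distance at most $r^{-1}\sum_{m\in\mathcal H}\operatorname{dist}(\mu_{m,i},\mathcal B_i)^2$ from the interval $\mathcal B_i$. Theorem 1 and $r>\Delta/2$ then give
$$\mathbb E\|x^{(k)}-y^{(k)}\|^2\le C(\sigma^2d+M\eta^2\rho^2)/\Delta.\tag{9}$$

Write $x=x^{(k)}$, $z=y^{(k)}$, and $y=y^{(k+1)}=\Pi(x-S\nabla f(x))$. The point $y$ minimizes $u\mapsto\langle\nabla f(x),u\rangle+\frac12\|u-x\|^2_{S^{-1}}$ over the cube. Combining this with smoothness,
$$\begin{aligned}f(y)-f(z)&\le\langle\nabla f(x),y-z\rangle+\tfrac L2\|y-x\|^2+\tfrac L2\|z-x\|^2\\&\le\tfrac3{4\eta}\|z-x\|^2-\tfrac L2\|y-x\|^2,\end{aligned}$$
where we used $2LI\preceq S^{-1}\preceq I/\eta$. In each coordinate, the length of a projected step is nondecreasing in the step size. Hence $\|y-x\|\ge\eta\|G(x)\|$. Summing over $k$ and applying (9) proves the bound. ∎

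### G. Proof of Theorem 2

For a proposal $(h,w)$, put $z_i=\mathbf 1\{w_i\ne w_i^*\}$, $s=\sum_iz_i$, and $N=\sum_{m\in\mathcal H}h_m$. Let $F_{m,i}=w_i^*\zeta_{m,i}$. Apply (5) to evaluation at $(\mathbf 1_{\mathcal H},w^*)$. Since $w_i^*-w_i=2w_i^*z_i$,
$$\hat\pi\Big[\sum_{i,j}z_iz_j\sum_{m\in\mathcal H}h_mw_i^*\mu_{m,i}\Big]+\hat\pi\Big[\sum_{m\in\mathcal H}sh_m\langle F_m,z\rangle\Big]\le0.\tag{10}$$

By Assumption 3, the affine function $\sum_{m\in\mathcal H}h_m(w_i^*\mu_{m,i}-\gamma)$ is nonnegative when $|h|\ge n$. So is $N-r$. By Lemma 1(b), the first term of (10) is at least $\gamma A$, where $A=\hat\pi[s^2N]\ge r\hat\pi[s^2]$.

Let $\Gamma=\sum_{m=1}^MF_mF_m^\top$. By Lemma 1(a), the second term of (10) is at least $-(A\,\hat\pi[z^\top\Gamma z])^{1/2}$. Therefore
$$\gamma^2r\,\hat\pi[s^2]\le\hat\pi[z^\top\Gamma z].\tag{11}$$

Set
$$\theta=\gamma^2r/2,\qquad T=\hat\pi[s^2]^{1/2},\qquad R=\sum_{i,j}(\Gamma_{ij}-\mathbb E\Gamma_{ij}-\theta)_+ .$$
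We have $\mathbb E\Gamma\preceq\Lambda MI$, $\|z\|^2=s$, $\hat\pi[s]\le T$, and $0\le\hat\pi[z_iz_j]\le1$. Thus (11) gives $2\theta T^2\le\Lambda MT+\theta T^2+R$, and so
$$T\le\Lambda M/\theta+\sqrt{R/\theta}.\tag{12}$$

For $p,q\in[-1,1]$, the four numbers $(\pm1-p)(\pm1-q)$ differ from one another by at most $4$. Hoeffding's inequality therefore gives $\mathbb P(\Gamma_{ij}-\mathbb E\Gamma_{ij}>t)\le e^{-t^2/(8M)}$. Integrating from $\theta$ to infinity,
$$\mathbb ER\le d^2\,\frac{4M}{\theta}\,e^{-\theta^2/(8M)} .$$

If $\theta^2\ge4M$, then $\mathbb E\sqrt{R/\theta}\le de^{-\theta^2/(16M)}$. An error on coordinate $i$ requires $\hat\pi[z_i]\ge1/2$, so $s(\hat w,w^*)\le2T$, and (12) proves the theorem. If $\theta^2<4M$, the claimed bound exceeds $2de^{-1/4}>d$ and holds trivially. ∎

### H. Proof of Theorem 3

(a) Split the clients into groups $\mathcal C,\mathcal D,\mathcal D'$ of sizes $\Delta,B,B$. Let $\delta^2=1/(2\Delta)$, and draw $\mu$ uniformly from $\{-\delta,\delta\}^d$. The clients in $\mathcal C\cup\mathcal D$ round $\mu$. Draw $\mu'$ afresh from the posterior of $\mu$ given the votes of $\mathcal C$, and let the clients in $\mathcal D'$ round $\mu'$.

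This experiment has two valid readings. Either the common honest model is $\mu$ and $\mathcal D'$ attacks, or it is $\mu'$ and $\mathcal D$ attacks. Let $P_\pm$ be the laws of a column of votes of $\mathcal C$ given $\mu_i=\pm\delta$. By Cauchy–Schwarz,
$$\mathbb P(\mu_i\ne\mu'_i)=\sum\frac{P_+P_-}{P_++P_-}\ge\frac12\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac12(1-\delta^2)^\Delta\ge\frac14 .$$
When $\mu_i\ne\mu_i'$, the squared errors in the two readings sum to at least $2\delta^2$. One reading therefore has average risk at least $\delta^2/4=1/(8\Delta)$, and some fixed honest model attains this bound.

(b) Take two targets that differ exactly on $b$ groups of $\Lambda$ coordinates, with each target constant on each group. For each group, a client draws one independent vote that is correct with probability $(1+\gamma)/2$, and repeats it $\Lambda$ times. It votes correctly elsewhere. Both assumptions hold.

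The two laws of a client's message have Bhattacharyya coefficient $(1-\gamma^2)^{b/2}$. Their total variation distance is thus at most
$$\sqrt{1-(1-\gamma^2)^b}\le\gamma\sqrt b\le B/(2M).$$
Couple the messages optimally, client by client. With probability at least $1/2$, at most $B$ of them differ, and the adversary can turn the first instance into the second. On this event the two error counts sum to at least $\Lambda b$. ∎

### I. Proof of Theorem 4

(a) Let $q=B/(4M)$. For each $i$, choose a sign $\varepsilon_i$ such that $\varepsilon_i\hat x_i\le0$ with probability at least $1/2$ on a column of independent fair signs. Give every client the weights $\mu_{m,i}=\varepsilon_iq/(1-q)$.

Mark each client independently with probability $q$, and let the marked clients send $-\varepsilon$. Every column then consists of independent fair signs. With probability at least $3/4$, at most $B$ clients are marked and the attack is admissible. So each coordinate has error at least $q$ with probability at least $1/4$.

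(b) Split the clients into three equal groups. Split the coordinates into six equal blocks indexed by $(j,\varepsilon)\in[3]\times\{-1,1\}$. On block $(j,\varepsilon)$, group $j$ has weight $-\varepsilon$ and the other clients have weight $\varepsilon/5$. All clients round their weights.

In instance $j$, group $j$ is the attacking set. The messages have the same law in all three instances. In instance $j$, we have $I_i=\{\varepsilon/5\}$ on block $(j,\varepsilon)$.

By Hoeffding's inequality, the following event has probability at least $1-6Me^{-d/4800}\ge1/2$: on every block $(j,\varepsilon)$, the average of $\varepsilon v_{m,i}$ is at most $1/4$ for every client $m$ outside group $j$.

On this event, choose a group $j$ with total reputation at least $1/3$, and let $T_i=\sum_m\omega_mv_{m,i}$. For either sign $\varepsilon$, the average of $\varepsilon T_i$ over block $(j,\varepsilon)$ is at most $-\frac13+\frac23\cdot\frac14=-\frac16$. Since $|T_i|\le1$, at least $d/36$ coordinates of that block have $\varepsilon T_i<0$.

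Take $\varepsilon=1$ if $\psi(0)\le0$, and $\varepsilon=-1$ otherwise. By monotonicity, these coordinates have $\varepsilon\hat x_i\le0$, so $\mathcal R(\hat x)\ge1/900$ in instance $j$. The expected risks of the three instances therefore sum to at least $1/1800$. ∎

### J. Proof of Theorem 5

*Exhaustive search.* For a set $\mathcal H'$ of $M-B$ clients and $w\in\{-1,1\}^d$, let
$$T(\mathcal H',w)=\max_{\mathcal C\subseteq\mathcal H',\ |\mathcal C|=\Delta}\ \#\Big\{i:w_i\sum_{m\in\mathcal C}v_{m,i}\le0\Big\}.$$
Output the model $\hat w$ of a minimizing pair. Since $|\mathcal H\cap\mathcal H'|\ge\Delta$, the two sets share a jury $\mathcal C$. Each coordinate on which $\hat w$ and $w^*$ differ is counted against at least one of them, so $s(\hat w,w^*)\le2T(\mathcal H,w^*)$.

Take a union bound over the juries with mean advantage at least $\gamma$ on every coordinate, and over sets of $t$ coordinates. Hoeffding's inequality gives
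$$\mathbb P(T(\mathcal H,w^*)\ge t)\le2^Md^te^{-\gamma^2\Delta t/2}.$$
For $t=\lceil8/\gamma^2\rceil$, we have $t\ln d=o(M)$. Since $\Delta\ge M/2$, the probability is at most $e^{-M}$ for large $M$. The expected number of errors is thus $O(\gamma^{-2})$.

*Reduction.* Let the planted rows and columns be $\mathcal K$ and $\mathcal S$, of sizes $p$ and $b$. Put $\mathcal S=\emptyset$ in the unplanted case. Let $\tau=1/\ln M$, and let $\phi_t$ be the density of $\mathcal N(t,1)$.

Replace each $+1$ entry by a sample from $\phi_\tau$. Replace each $-1$ entry by a sample from the density proportional to $(2\phi_0-\phi_\tau)_+$, using rejection sampling. The negative part of $2\phi_0-\phi_\tau$ is supported above $(\ln2)/\tau$ and has mass $M^{-\omega(1)}$. The resulting matrix $X$ is therefore within total variation distance $o(1)$ of $\tau\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal S}^\top+E$, where $E$ has independent standard Gaussian entries.

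Draw $U\in\{0,1\}^{M\times M}$ with independent entries of mean $q=1/(8p)$. Set
$$\beta=\sqrt{qM}\ln M,\qquad W=(q\mathbf 1\mathbf 1^\top-U)/\beta .$$
The matrix Bernstein inequality [26] gives
$$\mathbb P(\|W\|>1)\le2M\exp\Big(-\frac{\beta^2/2}{qM+\beta/3}\Big)=o(1).$$
When $\|W\|\le1$, form $X'=WX+(I-WW^\top)^{1/2}E'$ with a fresh standard Gaussian matrix $E'$. Conditionally on $U,\mathcal K,\mathcal S$, and up to total variation distance $o(1)$, this is $\tau(W\mathbf 1_{\mathcal K})\mathbf 1_{\mathcal S}^\top$ plus independent standard Gaussian noise.

Call row $m$ good if $U_{mj}=0$ for all $j\in\mathcal K$. Rows fail to be good independently, each with probability at most $1/8$. With probability $1-o(1)$, at most $B$ rows fail, and we regard them as attackers. Each good row has mean $\theta=\tau/(8\beta)$ on $\mathcal S$ and mean zero elsewhere.

Output the votes $v_{m,i}=\operatorname{sign}(X'_{mi}-\theta/2)$. They form a valid instance whose target is $+1$ on $\mathcal S$ and $-1$ elsewhere. The advantage of the good rows is $\Theta(\theta)=M^{-1/4-\epsilon/2-o(1)}$, which exceeds $\gamma$ for large $M$.

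Run the supposed rule, and declare the input planted if at least $b/2$ output weights are $+1$. The rule makes $o(b)$ errors in expectation, so this test has vanishing error by Markov's inequality. ∎
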